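\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[round]{natbib}
\usepackage[margin=2.4cm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Swapping the groups: a one-line proof that group fairness is equality of ESL values}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Amri-Jouidel, Kemel and Mussard proved that a binary classifier satisfies a standard group fairness criterion exactly when the two groups receive equal payoffs under a nondegenerate Efficient-Symmetric-Linear (ESL) value. Their proof starts from the representation theorem for ESL values. We obtain the equivalence in one line from the axioms, by subtracting from a game the same game with the groups swapped. Neither the representation theorem nor efficiency is needed. We also give short proofs of their two-stage and multi-stage equivalences and of their two asymptotic tests. The tests are proved for all five classification metrics at once, with no covariance computation.
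\end{abstract}

\section{Introduction}\label{intro}

When a classifier decides who obtains a loan or a job interview, an auditor wants to know whether it treats two groups differently and, if so, which features are responsible. Each question has its own tools.

\textit{Group fairness} compares conditional rates across groups. Depending on the rates chosen, one obtains independence \citep{dwork}, separation \citep{hardt} or sufficiency \citep{berk}.

\textit{Explainability} often treats a performance metric as the worth of a cooperative game and divides it with the value of \citet{shapley}. This value belongs to the family of Efficient-Symmetric-Linear (ESL) values, all of which are described by an explicit formula \citep{radzik}.

\textit{The two subjects} were combined by \citet{lundberg} and \citet{begley}, who divide a fairness gap among features. \citet{akm}, hereafter AKM, let the groups themselves be the players. Their main result, Theorem~4.1, says that each fairness criterion amounts to equality of the groups' ESL values, provided that a coefficient $b_1$ of the value is nonzero. On it they build decompositions over features (Corollary~4.1 and Theorem~A.1) and two tests (Theorems~4.2 and~4.3).

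The present paper simplifies the proofs. AKM's proof of the main result, the only earlier one we know, invokes the representation formula, expands the payoff of each group and subtracts. But the payoffs need not be computed. Write a two-player game as $(x,y,z)$, listing the worths of group 1, of group 2 and of their union. Symmetry says that $\varphi_2(x,y,z)=\varphi_1(y,x,z)$, so linearity gives
\[
\varphi_1(x,y,z)-\varphi_2(x,y,z)=\varphi_1(x-y,\,y-x,\,0)=(x-y)\,\varphi_1(1,-1,0).
\]
The last factor is $b_1$, and fairness means $x=y$. This is the whole argument. The resulting identity is AKM's, and arguing from the exchange of two players is standard in the theory of values; see \citet{brink} and \citet{casajus} on payoff differences, and \citet{hernandez} for a systematic use of the symmetric group. What we observe is that this step alone proves the theorem.

AKM's proof of that theorem was already short, so the gain lies mainly in what the proof depends on. The gain in length is greater for their other theorems. For several sensitive features, AKM expand the case of two features, appeal to recurrence, and assert the converse without argument. We prove both directions for any number of features, with no expansion. For the tests, AKM treat the true positive rate by the multivariate delta method and several pages of covariances. We use one lemma for both tests and all five metrics. That lemma is the classical linearization of a ratio estimator \citep{cochran}. \citet{besse} derived related limit theorems for fairness metrics, and \citet{williamson} used linearization for inference on Shapley values. The only outside results in our proofs are the law of large numbers, the one-dimensional central limit theorem and Slutsky's lemma.

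Section~\ref{prelims} fixes the definitions. Section~\ref{equiv} states the main theorem and its two-stage form, and Section~\ref{additional} the results on inference and on several sensitive features. Section~\ref{census} compares the formulas with AKM's published figures, and Section~\ref{conclusion} sums up. Appendices~\ref{appA} and~\ref{appB} contain all the proofs.

\section{Group fairness and explainability: definitions}\label{prelims}

\subsection{Fairness criteria}

Let $Y\in\{0,1\}$ be the outcome, $\hat Y\in\{0,1\}$ the prediction of an arbitrary binary classifier, and $A\in\A:=\{1,2\}$ the sensitive feature. Each metric $m$ is the probability of an event $H$ given an event $D$:
\begin{center}
\begin{tabular}{lcc}
\toprule
Metric $m$ & $H$ & $D$\\
\midrule
Selection rate (SR) & $\hat Y=1$ & sure event\\
True positive rate (TPR) & $\hat Y=1$ & $Y=1$\\
False positive rate (FPR) & $\hat Y=1$ & $Y=0$\\
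Positive predictive value (PPV) & $Y=1$ & $\hat Y=1$\\
False omission rate (FOR) & $Y=1$ & $\hat Y=0$\\
\bottomrule
\end{tabular}
\end{center}
The group rates are $p_g:=\p(H\mid D,A=g)$, and the pooled rate is $p_\A:=\p(H\mid D)$. Throughout, every conditioning event has positive probability, as it must for the rates to be defined.

\begin{definition}\label{def:fair}
The classifier satisfies \emph{independence (IND)} if $p_1=p_2$ for SR, \emph{separation (SEP)} if $p_1=p_2$ for both TPR and FPR, and \emph{sufficiency (SUF)} if $p_1=p_2$ for both PPV and FOR.
\end{definition}

\subsection{Explainability with ESL values}

A \emph{game} on a finite set $T$ is a function $w:2^T\to\mathbb R$ with $w(\emptyset)=0$. A \emph{value} assigns a payoff to each player in each game. It is \emph{linear} if the payoffs are linear in $w$, \emph{efficient} if they add up to $w(T)$, and \emph{symmetric} if relabeling the players relabels the payoffs in the same way. An ESL value has all three properties.

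We identify a game $v$ on $\A$ with the triple $\bigl(v(\{1\}),v(\{2\}),v(\A)\bigr)$. For a value $\varphi=(\varphi_1,\varphi_2)$ on these games, symmetry reads $\varphi_2(x,y,z)=\varphi_1(y,x,z)$. We set
\[
b_1:=\varphi_1(1,-1,0).
\]

\begin{remark}
This is AKM's coefficient. They write an ESL value as $\varphi_1(x,y,z)=\frac12b_1x+\frac12(z-b_1y)$, which equals $b_1$ at $(1,-1,0)$. We quote this formula only to match notation; no proof below uses it.
\end{remark}

\section{ESL values for fairness and explainability}\label{equiv}

\subsection{Equivalences: first stage}

Fix a baseline $\beta_m>0$, such as the rate of a random classifier. AKM's game between the groups is
\[
v^{(m)}:=\frac1{\beta_m}\,(p_1,p_2,p_\A).
\]

\begin{theorem}[Group fairness $\Leftrightarrow$ equal values]\label{main}
Let $\varphi$ be a symmetric linear value with $b_1\ne0$. For every binary classifier:
\begin{enumerate}
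\item[\emph{(i)}] IND holds if and only if $\varphi_1(v^{(m)})=\varphi_2(v^{(m)})$ for $m=SR$;
\item[\emph{(ii)}] SEP holds if and only if $\varphi_1(v^{(m)})=\varphi_2(v^{(m)})$ for $m=TPR$ and $m=FPR$;
\item[\emph{(iii)}] SUF holds if and only if $\varphi_1(v^{(m)})=\varphi_2(v^{(m)})$ for $m=PPV$ and $m=FOR$.
\end{enumerate}
\end{theorem}
\begin{proof}
Given in Appendix~\ref{app:first}.
\end{proof}

For efficient $\varphi$ this is AKM's Theorem~4.1, and for the Shapley value ($b_1=1$) it is their Remark~3.1. The condition on $b_1$ cannot be dropped: when $b_1=0$, the two groups receive equal payoffs in every game.

\subsection{Equivalences: two stages}\label{two}

Let $\N$ be a finite set of features. For each nonempty $R\subseteq\N$, let $\hat Y_R$ be the prediction based on the features in $R$. Fix a metric $m$, and write $H_R$, $D_R$, $p_g(R)$ and $v_R$ for the events, rates and game attached to $\hat Y_R$. All functions of $R$ are set to zero at $R=\emptyset$. In particular,
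\[
\mu(R):=v_R(\A)\qquad\text{and}\qquad\delta(R):=p_1(R)-p_2(R)
\]
are games between features. For each nonempty $T\subseteq\N$, let $(\psi_{k,T})_{k\in T}$ be a linear efficient value on $T$, for example an ESL value. It acts on a game on $\N$ through the restriction to subsets of $T$. Following the nested decomposition of \citet{chantreuil}, AKM define the contribution of feature $k$ to group $g$ as
\[
\mathcal C^k_{g,T}:=\psi_{k,T}\bigl(R\mapsto\varphi_g(v_R)\bigr).
\]

\begin{corollary}[Two-stage ESL]\label{twostage}
Let $\varphi$ be an ESL value with $b_1\neq0$. Then $p_1(R)=p_2(R)$ for every nonempty $R\subseteq\N$ if and only if
\[
\mathcal C^k_{g,T}=\tfrac12\,\psi_{k,T}(\mu)\qquad\text{for all } g\in\A \text{ and } k\in T\subseteq\N .
\]
\end{corollary}
\begin{proof}
Given in Appendix~\ref{app:first}.
\end{proof}

Applied to the metrics that define IND, SEP and SUF, this gives the three parts of AKM's Corollary~4.1, and of their Proposition~3.1 for the Shapley value.

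\section{Additional results: inference and several sensitive features}\label{additional}

\subsection{Inference}

Condition on the training sample, so that all classifiers are fixed, and take $n$ i.i.d.\ evaluation observations independent of it. Write $\p_n$ for the sample average. Estimators, marked with a hat, are obtained by replacing probabilities with sample frequencies. Let $n_g^+$ count the observations in $D\cap\{A=g\}$, so that $n_g^+/n\to\lambda_g:=\p(D,A=g)>0$ almost surely. A statistic may be defined arbitrarily when one of its denominators vanishes, an event whose probability tends to zero. In both theorems, $m$ is any of the five metrics and $\varphi$ is symmetric and linear with $b_1\ne0$.

\begin{theorem}[First-stage test]\label{test1}
Suppose that $\varphi_1(v^{(m)})=\varphi_2(v^{(m)})$ and that the common rate $p=p_1=p_2$ lies in $(0,1)$. Then
\[
Z:=\frac{\hat\varphi_1-\hat\varphi_2}
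{\sqrt{\frac{b_1^2}{\beta_m^2}\,\hat p_\A(1-\hat p_\A)\Bigl(\frac1{n_1^+}+\frac1{n_2^+}\Bigr)}}
\xrightarrow{d}\mathrm N(0,1).
\]
This remains true if a consistent estimator replaces $\beta_m$ throughout $Z$.
\end{theorem}
\begin{proof}
Given in Appendix~\ref{appB}.
\end{proof}

For the second stage, put $\Delta_k:=\mathcal C^k_{1,\N}-\mathcal C^k_{2,\N}$ and define the following functions of one observation:
\[
e_g(R):=\frac{\one_{D_R\cap\{A=g\}}\,\bigl(\one_{H_R}-p_g(R)\bigr)}{\p(D_R,A=g)},
\qquad
U_k:=\frac{b_1}{\beta_m}\,\psi_{k,\N}(e_1-e_2).
\]

\begin{theorem}[Second-stage test]\label{test2}
For each $k\in\N$, we have $\sqrt n(\hat\Delta_k-\Delta_k)\xrightarrow{d}\mathrm N(0,\tau_k^2)$ with $\tau_k^2=\E U_k^2$. If $\Delta_k=0$ and $\tau_k^2>0$, then
\[
Z_k:=\hat\Delta_k\big/\sqrt{\hat V_k}\xrightarrow{d}\mathrm N(0,1)
\]
for every estimator $\hat V_k$ such that $n\hat V_k\xrightarrow{p}\tau_k^2$. One such estimator is $\hat V_k=n^{-1}\p_n\hat U_k^2$.
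\end{theorem}
\begin{proof}
Given in Appendix~\ref{appB}.
\end{proof}

These results contain AKM's Theorems~4.2 and~4.3. In the latter, consistency of the variance estimator is a hypothesis; here we also exhibit an estimator that satisfies it.

\begin{remark}
For SR, TPR and FPR, the event $D_R=D$ does not depend on $R$, and $\one_{H_R}=\hat Y_R$. Give each observation the score $\xi:=\psi_{k,\N}(R\mapsto\hat Y_R)$. Let $\bar\xi_g$ and $\hat\sigma_g^2$ be its sample mean and variance (with divisor $n_g^+$) on $D\cap\{A=g\}$. By linearity, the estimators above become
\[
\hat\Delta_k=\frac{b_1}{\beta_m}(\bar\xi_1-\bar\xi_2),\qquad
\hat V_k=\frac{b_1^2}{\beta_m^2}\Bigl(\frac{\hat\sigma_1^2}{n_1^+}+\frac{\hat\sigma_2^2}{n_2^+}\Bigr).
\]
The test is then an ordinary comparison of two means. Group differences of mean individual attributions already appear in \citet{lundberg} and \citet{begley}.
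\end{remark}

\subsection{Several sensitive features}

Now let $A=(A_1,\dots,A_s)$ take values in $\A^s$, so that there are $2^s$ intersectional groups. For $S_1,\dots,S_s\subseteq\A$, put
\[
v_R(S_1,\dots,S_s):=\frac1{\beta_m}\,\p(H_R\mid D_R,\ A\in S_1\times\dots\times S_s),
\]
with value zero if some $S_j$ is empty, and $\mu(R):=v_R(\A,\dots,\A)$. The function $v_R$ is a two-player game in each argument. For $a\in\A^s$, let $\Phi_a(R)$ be the number obtained by applying $\varphi_{a_j}$ to the $j$th argument for $j=1,\dots,s$. The multi-stage contributions are $\mathcal C^k_{a,T}:=\psi_{k,T}(\Phi_a)$.

\begin{theorem}[Multi-stage ESL]\label{multi}
Let $\varphi$ be an ESL value with $b_1\ne0$. The rate $\p(H_R\mid D_R,A=a)$ is independent of $a$ for every nonempty $R\subseteq\N$ if and only if
\[
\mathcal C^k_{a,T}=2^{-s}\,\psi_{k,T}(\mu)\qquad\text{for all } a\in\A^s \text{ and } k\in T\subseteq\N.
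\]
\end{theorem}
\begin{proof}
Given in Appendix~\ref{app:multi}.
\end{proof}

Taken metric by metric, this is AKM's Theorem~A.1, in which the constant $b_2$ equals $1$.

\section{A check on the Census data}\label{census}

We use only figures reported by AKM. For TPR with $\beta_m=1/2$, the Shapley payoffs of men and women are $1.047$ and $0.565$, a gap of $0.482$. The Solidarity value has $b_1=1/2$, so its gap must be half as large, and indeed $0.926-0.685=0.241$. With $\hat p_\A=0.806$, $n_1^+=2862$ and $n_2^+=501$, the denominator in Theorem~\ref{test1} is $0.0383$ for the Shapley value. This reproduces their $95\%$ interval $[0.407,0.557]$.

\section{Conclusion}\label{conclusion}

Under a symmetric linear value, the payoff gap between two groups is a fixed multiple of their rate gap, and swapping the groups shows this without a formula for the value. Efficiency is needed only for the nested decompositions. Both tests concern linear combinations of conditional frequencies, which is why a single limit lemma covers them.

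\appendix

\section{Proofs of the ESL decompositions}\label{appA}

\subsection{First stage and two stages}\label{app:first}

\begin{proof}[Proof of Theorem~\ref{main}]
By symmetry and then linearity,
\begin{equation}\label{swap}
\varphi_1(x,y,z)-\varphi_2(x,y,z)=\varphi_1(x,y,z)-\varphi_1(y,x,z)=\varphi_1(x-y,\,y-x,\,0)=b_1(x-y).
\end{equation}
At $v^{(m)}$ the right-hand side is $b_1(p_1-p_2)/\beta_m$, which vanishes exactly when $p_1=p_2$. By Definition~\ref{def:fair}, this proves (i)--(iii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{twostage}]
The two payoffs in $v_R$ have sum $\mu(R)$ by efficiency, and difference $b_1\delta(R)/\beta_m$ by \eqref{swap}. Hence
\[
\mathcal C^k_{g,T}-\tfrac12\psi_{k,T}(\mu)=\pm\frac{b_1}{2\beta_m}\,\psi_{k,T}(\delta),
\]
with sign $+$ for $g=1$ and $-$ for $g=2$. If $\delta=0$, all these numbers vanish. If they all vanish, then $\delta(T)=\sum_{k\in T}\psi_{k,T}(\delta)=0$ for every $T$.
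\end{proof}

\subsection{The multi-stage decomposition}\label{app:multi}

\begin{proof}[Proof of Theorem~\ref{multi}]
The stated identities are equivalent to $\Phi_a(R)=2^{-s}\mu(R)$ for all $a$ and $R$: use linearity of $\psi$ in one direction, and sum over $k\in T$ in the other. So fix a nonempty $R$ and drop it from the notation.

If the $2^s$ rates are equal, then $v$ equals $\mu$ on every tuple of nonempty sets. Symmetry and efficiency give $\varphi_g(c,c,c)=c/2$, so each of the $s$ stages halves this constant. Thus $\Phi_a=2^{-s}\mu$.

Conversely, suppose that $\Phi_a$ does not depend on $a$. For $J\subseteq\{1,\dots,s\}$, let $A_J$ and $a_J$ denote the coordinates in $J$. For $x\in\A^J$, put
\[
d_J(x):=\p(H\mid D,A_J=x)-\p(H\mid D),\qquad \chi(x):=(-1)^{\#\{j\in J:\ x_j=2\}}.
\]
Forming $\sum_a\chi(a_J)\Phi_a$ amounts to applying $\varphi_1-\varphi_2$ to the arguments of $v$ in $J$, and $\varphi_1+\varphi_2$ to the others. The first operation is given by \eqref{swap}, and the second is evaluation at $\A$. For $J\neq\emptyset$ the signs $\chi$ sum to zero, so
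\begin{equation}\label{alt}
0=\sum_{a\in\A^s}\chi(a_J)\Phi_a=\frac{b_1^{|J|}}{\beta_m}\sum_{x\in\A^J}\chi(x)\,d_J(x).
\end{equation}
We show that $d_J=0$ by induction on $|J|$, starting from $d_\emptyset=0$. Let $x,x'\in\A^J$ differ only in coordinate $j$. Pooling these two groups gives a value of $d_{J\setminus\{j\}}$, which is zero by induction. Hence $t\,d_J(x)+(1-t)\,d_J(x')=0$ for some $t\in(0,1)$, that is,
\[
t\,\chi(x)\,d_J(x)=(1-t)\,\chi(x')\,d_J(x').
\]
Any two points of $\A^J$ are joined by changes of one coordinate at a time, so the terms of the last sum in \eqref{alt} are positive multiples of one another. Their sum is zero, so each is zero. Taking $J=\{1,\dots,s\}$ shows that all the rates equal $\p(H\mid D)$.
\end{proof}

Up to constants, the sums in \eqref{alt} are inner products with the scaled parity functions of \citet{ferrere}. Their theorem that these functions form a basis could replace the final induction.

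\section{Proofs of the tests}\label{appB}

\begin{lemma}\label{ratio}
Let $(H_j,D_j)$ be finitely many pairs of events determined by one observation, with $\pi_j:=\p(D_j)>0$ and $q_j:=\p(H_j\mid D_j)$. For real constants $c_j$, put
\[
\theta:=\sum_jc_jq_j,\qquad U:=\sum_j\frac{c_j}{\pi_j}\,\one_{D_j}(\one_{H_j}-q_j).
\]
Then $\sqrt n(\hat\theta-\theta)\xrightarrow{d}\mathrm N(0,\E U^2)$, and $\p_n\hat U^2\to\E U^2$ almost surely.
\end{lemma}

\begin{proof}
The variable $\varepsilon_j:=\one_{D_j}(\one_{H_j}-q_j)$ is bounded and has mean zero, so $\sqrt n\,\p_n\varepsilon_j$ is bounded in probability. Also $\hat\pi_j\to\pi_j$ almost surely, and $\hat q_j-q_j=\p_n\varepsilon_j/\hat\pi_j$ whenever $\hat\pi_j>0$. Therefore
\[
\sqrt n(\hat\theta-\theta)=\sqrt n\,\p_nU+o_p(1),
\]
and the central limit theorem gives the first claim. Next, $\hat U$ and $U$ are linear combinations of the same indicators, and the coefficients of $\hat U$ converge almost surely to those of $U$. Thus $\sup|\hat U^2-U^2|\to0$ almost surely, and the law of large numbers for $U^2$ gives the second claim.
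\end{proof}

\begin{proof}[Proof of Theorem~\ref{test1}]
Applying \eqref{swap} to the empirical game gives
\[
Z=\operatorname{sign}(b_1)\,\frac{\sqrt n\,(\hat p_1-\hat p_2)}{\sqrt{\hat p_\A(1-\hat p_\A)\,(n/n_1^++n/n_2^+)}}.
\]
The baseline has canceled. A consistent estimator of it is positive with probability tending to one, and then cancels too. Use Lemma~\ref{ratio} with $\theta=p_1-p_2=0$. The events $D\cap\{A=g\}$ are disjoint, so $\E U^2=p(1-p)(1/\lambda_1+1/\lambda_2)>0$. This is also the almost sure limit of the squared denominator, and Slutsky's lemma completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{test2}]
By \eqref{swap} and linearity, $\Delta_k=(b_1/\beta_m)\,\psi_{k,\N}(\delta)$, and the same identity holds for the estimators. This is a fixed linear combination of the conditional probabilities $p_g(R)$. Lemma~\ref{ratio} therefore applies with $\theta=\Delta_k$ and $U=U_k$. It gives the normal limit and the consistency of $\p_n\hat U_k^2$. The limit of $Z_k$ follows from Slutsky's lemma.
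\end{proof}

\end{document}
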